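# A Short Proof of the Sample Size Bound for Betweenness Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The betweenness centrality of a vertex is the probability that a random shortest path passes through it. Riondato and Kornaropoulos proved that $O(\varepsilon^{-2}\log(\mathsf{VD}/\delta))$ random shortest paths suffice to estimate all these probabilities within $\varepsilon$, with confidence $1-\delta$, where $\mathsf{VD}$ is the largest number of vertices on a shortest path. Their proof rests on the optimal sampling theorem for range sets of bounded VC-dimension. We give a proof of a few lines whose only probabilistic tools are Markov's inequality and the union bound. It shows that each vertex is estimated badly with probability at most a small multiple of its own betweenness, and the betweenness values add up to at most $\mathsf{VD}-2$. The proof gives the explicit value $4$ for the universal constant in the theorem. It also gives the relative approximation needed to find the top-$K$ vertices.

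## 1 Introduction

*Betweenness centrality* [1, 8] measures how often a vertex lies on the shortest paths between other vertices. The standard exact algorithm [3] runs a shortest path computation from every vertex, which is too slow on large networks. Riondato and Kornaropoulos [17] instead sample $r$ shortest paths and report, for each vertex, the fraction of them passing through it. Their main theorem [17, Lemma 7 and Eq. (3)] states that, for a universal constant $c$, the sample size

$$r=\frac{c}{\varepsilon^2}\left(\lfloor\log_2(\mathsf{VD}(G)-2)\rfloor+1+\ln\frac1\delta\right) \tag{1}$$

makes all estimates accurate to within $\varepsilon$, except with probability less than $\delta$.

The number $n$ of vertices does not appear in (1). The usual union bound introduces a term $\ln n$ because it charges every vertex the same failure probability. We remove this term by charging each vertex in proportion to its betweenness.

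**Our contributions** We prove the theorem with $c=4$, for all $\varepsilon,\delta\in(0,1)$ and all graphs, whether directed or undirected, weighted or unweighted. The argument is the textbook proof of the Chernoff bound, with $e^y$ replaced by $e^y+e^{-y}-2$. It invokes no earlier sampling theorem or concentration bound, and it treats both tails and all vertices alike. The whole proof consists of identity (2), Lemmas 1 and 2, and one paragraph in Sect. 5.1.

Section 2 compares the proof with earlier ones and credits its ingredients. Section 3 fixes the notation, and Sect. 4 proves the tail bound. Section 5 proves the theorem and then considers the top-$K$ vertices and the value of $c$. Variants are treated in Sect. 6.

## 2 Related work

Jacob et al. [11] and Brandes and Pich [4] obtain a sample size $O(\varepsilon^{-2}\log(n/\delta))$ from Hoeffding's inequality [9] and a union bound. To reach (1), Riondato and Kornaropoulos [17] observe that a path in a shattered set of $k$ paths has at least $2^{k-1}$ internal vertices, which bounds a VC-dimension. They then apply the optimal sampling theorem for VC classes (see Li et al. [12]). Most of the work lies in that theorem, and even its simplified proof by Csikós and Mustafa [7] uses chaining. Borassi and Natale [2] assign different failure probabilities to different vertices in an adaptive algorithm, but rely on (1) to cap the number of samples. Cousins et al. [5] use statistical learning theory to extend the vertex-diameter bound to other estimators.

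The closest work on betweenness, and the most elementary analysis we know, is by Pellegrina and Vandin [16, Sect. 4.3] (see also [6]). The idea of controlling a union bound through the sum $\rho$ of all betweenness values is theirs. They combine Bennett's inequality with an optimization over the possible betweenness values, and obtain a sample size of the form

$$\sup_x\ \frac{\ln(2\rho/(x\delta))}{g(x)\,h(\varepsilon/g(x))},\qquad g(x)=x(1-x),\quad h(y)=(1+y)\ln(1+y)-y .$$

This can be numerically much smaller than (1), but deducing (1) from it still requires an estimate of the supremum. Our proof needs neither Bennett's inequality nor an optimization, and arrives directly at a closed form.

Applying Markov's inequality to an exponential function modified to vanish at zero, and then using convexity, is a device from matrix concentration. Hsu et al. [10] and Minsker [15] use $e^y-y-1$ to replace the dimension by a trace, and Martinez-Taboada and Ramdas [14] work with the hyperbolic cosine. Their arguments, applied to diagonal matrices, would also give a sample size of the order of (1). Lemma 2 is a stripped-down scalar form of this device, for which we claim no credit. Our contribution is to show that this form can replace all the machinery in the analysis of betweenness sampling.

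## 3 Preliminaries

### 3.1 Graphs and betweenness centrality

Let $G=(V,E)$ be a directed or undirected graph with $n$ vertices and non-negative edge weights. Paths do not repeat vertices, and $\mathsf{Int}(p)$ is the set of vertices of a path $p$ other than its end points. For distinct $u,w\in V$, let $\mathcal S_{uw}$ be the set of shortest paths from $u$ to $w$, and let $\sigma_{uw}=|\mathcal S_{uw}|$. If $w$ is unreachable from $u$, then $\mathcal S_{uw}$ consists of one empty path, which has no internal vertices.

**Definition 1.** The *vertex-diameter* $\mathsf{VD}(G)$ is the largest number of vertices on a shortest path of $G$. We write $L=\mathsf{VD}(G)-2$ and $d=\lfloor\log_2L\rfloor+1$.

We assume $L\ge1$, as (1) does. Otherwise no shortest path has an internal vertex, and all values and estimates are zero. Any integer upper bound on $\mathsf{VD}(G)-2$ may serve as $L$ throughout.

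**Definition 2.** The *betweenness centrality* of $v\in V$ is

$$\mathsf b(v)=\frac1{n(n-1)}\sum_{u\ne w}\frac{|\{p\in\mathcal S_{uw}:v\in\mathsf{Int}(p)\}|}{\sigma_{uw}} .$$

A *random shortest path* $P$ is obtained by choosing an ordered pair $(u,w)$ of distinct vertices uniformly, and then a path in $\mathcal S_{uw}$ uniformly. Definition 2 says that $\mathsf b(v)=\Pr(v\in\mathsf{Int}(P))$. Summing over $v$ gives

$$\sum_{v\in V}\mathsf b(v)=\mathbb E\,|\mathsf{Int}(P)|\le L . \tag{2}$$

### 3.2 Exponential moments

The following estimate is the standard first step towards a Chernoff bound.

**Lemma 1.** *Let $X_1,\dots,X_r$ be independent random variables in $[0,1]$, each with mean $b$, and let $Z=\sum_i(X_i-b)$. Then $\mathbb E\,e^{\lambda Z}\le e^{br\lambda^2}$ for $|\lambda|\le1$.*

*Proof.* For $|x|\le1$ we have $e^x\le1+x+x^2$, because $\sum_{k\ge2}1/k!<1$. Also $\mathbb E(X_i-b)^2\le\mathbb EX_i^2\le b$. Hence $\mathbb E\,e^{\lambda(X_i-b)}\le1+b\lambda^2\le e^{b\lambda^2}$. By independence, these bounds multiply. □

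## 4 A proportional tail bound

The next lemma moves a factor $\theta$ from the exponent of a moment bound to the front of a tail bound.

**Lemma 2.** *Let $\theta\in[0,1]$ and $t\ge\ln2$. If a random variable $Y$ satisfies $\mathbb E\,e^{Y}\le e^{\theta t}$ and $\mathbb E\,e^{-Y}\le e^{\theta t}$, then*

$$\Pr(|Y|\ge2t)\le2\theta e^{-t} .$$

*Proof.* Let $W=e^Y+e^{-Y}-2$, which is non-negative. By convexity of the exponential,

$$\mathbb EW\le2(e^{\theta t}-1)\le2\theta(e^t-1) .$$

If $|Y|\ge2t$, then $W\ge e^{2t}-2\ge e^t(e^t-1)$, since $e^t\ge2$. Markov's inequality gives the claim. □

## 5 Algorithms

Both algorithms in this section are due to Riondato and Kornaropoulos [17]. We change only the analysis and the resulting sample sizes.

### 5.1 Approximation for all the vertices

The algorithm draws $r$ independent random shortest paths $P_1,\dots,P_r$ and returns

$$\tilde{\mathsf b}(v)=\frac1r\,|\{i:v\in\mathsf{Int}(P_i)\}|\qquad\text{for each }v\in V.$$

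**Sampling a shortest path** Any method of drawing uniformly from $\mathcal S_{uw}$ will do. For positive weights, the method of [17] walks backwards from $w$. From a vertex $y$ it moves to a predecessor $z$ on a shortest path from $u$ with probability $\sigma_{uz}/\sigma_{uy}$, where $\sigma_{uu}=1$. Along each path in $\mathcal S_{uw}$ these probabilities telescope to $1/\sigma_{uw}$, as required.

**Analysis** We can now prove the main theorem.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and*

$$r\ge\frac4{\varepsilon^2}\left(\lfloor\log_2L\rfloor+1+\ln\frac1\delta\right).$$

*Then*

$$\Pr\left(\exists v\in V:\ |\tilde{\mathsf b}(v)-\mathsf b(v)|>\varepsilon\right)<\delta .$$

*Proof.* Let $t=r\varepsilon^2/4$, so that $t\ge d+\ln(1/\delta)>\ln2$. For a vertex $v$, let

$$Y_v=\frac{\varepsilon r}2\left(\tilde{\mathsf b}(v)-\mathsf b(v)\right).$$

Lemma 1, applied with $\lambda=\pm\varepsilon/2$ to the indicators of the events $v\in\mathsf{Int}(P_i)$, gives $\mathbb E\,e^{\pm Y_v}\le e^{\mathsf b(v)t}$. An error larger than $\varepsilon$ at $v$ means $|Y_v|>2t$. Thus Lemma 2 with $\theta=\mathsf b(v)$ gives

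$$\Pr\left(|\tilde{\mathsf b}(v)-\mathsf b(v)|>\varepsilon\right)\le2\,\mathsf b(v)\,e^{-t} .$$

By (2), these probabilities add up to at most $2Le^{-t}\le2Le^{-d}\delta$. This is less than $\delta$ because $2L\le2^{d+1}-2<e^d$. (The last inequality reads $2<e$ and $6<e^2$ for $d=1,2$, and follows from $(e/2)^3>2$ for $d\ge3$.) □

The proof of the main theorem is now complete. The rest of the paper draws further consequences from the same two lemmas.

### 5.2 Approximation for the top-$K$ vertices

The top-$K$ algorithm of [17] relies on a second sampling theorem for VC classes, which concerns relative approximations. A different choice of $\theta$ replaces that theorem too.

**Lemma 3.** *Let $\varepsilon,\delta\in(0,1)$, $\ell\in(0,1]$, and $r\ge\frac4{\varepsilon^2\ell}\ln\frac{2L}{\ell\delta}$. With probability at least $1-\delta$,*

$$|\tilde{\mathsf b}(v)-\mathsf b(v)|\le\varepsilon\max\{\mathsf b(v),\ell\}\qquad\text{for all }v\in V. \tag{3}$$

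*Proof.* Fix $v$. Let $m=\max\{\mathsf b(v),\ell\}$, $\theta=\mathsf b(v)/m$, and $t=rm\varepsilon^2/4$, so that $t\ge\ln(2L/(\ell\delta))\ge\ln 2$. With $Y_v$ as above, Lemma 1 gives $\mathbb E\,e^{\pm Y_v}\le e^{\theta t}$. An error larger than $\varepsilon m$ means $|Y_v|>2t$. By Lemma 2, this has probability at most $2\theta e^{-t}\le\mathsf b(v)\delta/L$. Now sum over $v$ using (2). □

For $\ell\le1/2$, the inequality $\ln(2L)<d$ shows that this sample size is at most $\frac{10}{\varepsilon^2\ell}\left(d\ln\frac1\ell+\ln\frac1\delta\right)$, which is the form used in [17].

Let $\mathsf b_K$ be the $K$-th largest betweenness value, and choose $\delta',\delta''\in(0,1)$ with $(1-\delta')(1-\delta'')\ge1-\delta$. The algorithm has two phases.

1. Sample as in Theorem 1, with parameters $\varepsilon,\delta'$. Let $\ell$ be the $K$-th largest estimate minus $\varepsilon$. As in [17], the second phase is defined only if $\ell>0$.
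2. Draw a fresh sample as in Lemma 3, with parameters $\varepsilon,\delta'',\ell$. Let $\tilde{\mathsf b}_K$ be the $K$-th largest new estimate. Return the vertices with $\tilde{\mathsf b}(v)\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\tilde{\mathsf b}_K$.

**Corollary 1.** *With probability at least $1-\delta$, the following holds. If $\ell>0$, then every vertex $v$ with $\mathsf b(v)\ge\mathsf b_K$ is returned and satisfies $|\tilde{\mathsf b}(v)-\mathsf b(v)|\le\varepsilon\,\mathsf b(v)$.*

*Proof.* By Theorem 1, $\ell\le\mathsf b_K$ with probability at least $1-\delta'$. Given any first sample with $0<\ell\le\mathsf b_K$, the second satisfies (3) with probability at least $1-\delta''$. In that case every $v$ with $\mathsf b(v)\ge\mathsf b_K$ has the stated accuracy, so $\tilde{\mathsf b}(v)\ge(1-\varepsilon)\mathsf b_K$. Fewer than $K$ vertices have betweenness above $\mathsf b_K$, and all other vertices have estimates at most $(1+\varepsilon)\mathsf b_K$. Hence $\tilde{\mathsf b}_K\le(1+\varepsilon)\mathsf b_K$, and every such $v$ is returned. □

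### 5.3 Discussion

**The constant** The theorem of [17] leaves $c$ unspecified. The experiments there use $c=0.5$, an empirical estimate taken from Löffler and Phillips [13]. This value is not valid for all parameters.

To see this, take the complete bipartite graph $K_{10,10}$, with $\varepsilon=0.95$ and $\delta=0.45$. Then (1) with $c=0.5$, rounded up, asks for one sample. With probability $9/19>\delta$ its end points lie on the same side. In that case a vertex of betweenness $9/380$ receives the estimate $1$, an error larger than $\varepsilon$.

For small $\varepsilon$, our argument does give the leading constant $1/2$. Here alone we use Hoeffding's lemma [9]: if $X\in[0,1]$ has mean $b$, then $\mathbb E\,e^{\lambda(X-b)}\le e^{\lambda^2/8}$ for all real $\lambda$.

**Lemma 4.** *Let $0<\varepsilon\le1/4$, $\delta\in(0,1)$, and $r\ge\frac1{2\varepsilon^2}\ln\frac{16L}\delta$. With probability at least $1-\delta$, we have $|\tilde{\mathsf b}(v)-\mathsf b(v)|\le\varepsilon$ for all $v\in V$.*

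*Proof.* Let $t=2r\varepsilon^2$ and $Y=4\varepsilon r(\tilde{\mathsf b}(v)-\mathsf b(v))$. With $\lambda=\pm4\varepsilon$, Lemma 1 gives $\mathbb E\,e^{\pm Y}\le e^{8\mathsf b(v)t}$, and Hoeffding's lemma gives $\mathbb E\,e^{\pm Y}\le e^t$. An error larger than $\varepsilon$ at $v$ means $|Y|>2t$. By Lemma 2 with $\theta=\min\{1,8\mathsf b(v)\}$, this has probability at most $16\,\mathsf b(v)e^{-t}\le\mathsf b(v)\delta/L$. Now sum over $v$ using (2). □

This sample size exceeds (1) with $c=0.5$ by less than $1/\varepsilon^2$, and is smaller than it once $L\ge512$.

**Unique shortest paths** A separate result of [17] removes the dependence on $\mathsf{VD}(G)$ for undirected graphs with unique shortest paths. It depends on how such paths intersect, and we do not reprove it here.

## 6 Variants of betweenness centrality

The graph enters the analysis only through (2). Theorem 1 and Lemmas 3 and 4 therefore hold for the averages of independent copies of any finite random vector whose entries lie in $[0,1]$ and whose means add up to at most an integer $L\ge1$. This covers the variants in [17, Sect. 6].

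- For *$k$-bounded-distance* and *$k$-path betweenness*, a sample contributes at most $k-1$ internal vertices, so we may take $L=k-1$.
- For *$\alpha$-weighted betweenness*, we take $L=\mathsf{VD}(G)-2$, computed with the modified weights.
- For *edge betweenness*, the entries are indexed by edges and $L=\mathsf{VD}(G)-1$.

The same observation covers the estimator of [4, 11], in which a sampled source contributes to $v$ a value in $[0,1]$ with mean $\mathsf b(v)$. So (1) suffices for that estimator too, as conjectured in [17, Sect. 5.3]. We may also take for $L$ the mean number of internal vertices of a random shortest path, rounded up. Guarantees of these two kinds were obtained earlier in [5, 16].

## 7 Conclusions

The sample size of Riondato and Kornaropoulos follows from two facts. A vertex $v$ is estimated badly with probability at most $2\,\mathsf b(v)e^{-r\varepsilon^2/4}$, and the values $\mathsf b(v)$ add up to at most $\mathsf{VD}(G)-2$. The vertex-diameter thus plays the role that the number of vertices plays in an ordinary union bound.
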